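\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\e{\varepsilon}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Th}{Theorem}[section]

\begin{document}

\begin{center}
\textbf{The communication cost of high confidence in one-round\\
parallel stochastic optimization in high dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study convex stochastic optimization on a Euclidean ball in $\R^n$ with access only to bounded stochastic subgradients. Averaging $\Theta(\ln\sigma^{-1})$ independent runs of $\Theta(\delta^{-2})$ steps each gives relative accuracy $\delta$ with probability $1-\sigma$. Each run transmits a whole vector, although a single vector suffices at constant confidence. We prove that this cost is unavoidable when each worker sends one message, whatever local algorithms, encoding and aggregation rule are used. Suppose that the number of workers lies between a large multiple of $\ln\sigma^{-1}$ and a small multiple of $\delta^{-1/2}$, and that $n$ exceeds a fixed power of the total number of oracle calls. Then, for runs of this length, the optimal total communication is $\Theta(n\ln\delta^{-1}\ln\sigma^{-1})$ bits, and it is attained by averaging rounded outputs. For runs that are $t$ times longer, we determine the cost, under similar restrictions, up to a factor $O(\ln 2t)$.
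\end{abstract}

\section{Introduction}
Let $Q=\{x\in\R^n:\|x\|\le R\}$, where $\|\cdot\|$ is the Euclidean norm. This paper concerns the problem
\begin{equation}
\label{eq:problem}
f_*=\min_{x\in Q}\left\{f(x):=\E_\xi f(x,\xi)\right\},
\end{equation}
where each $f(\cdot,\xi)$ is convex. A call to the oracle at $x\in Q$ draws a fresh $\xi$ and returns a subgradient $\nabla_xf(x,\xi)$ of norm at most $M$. Function values are not available. A random point $\hat x\in Q$ is an $(\e,\sigma)$-solution if $\Prob\{f(\hat x)-f_*>\e\}\le\sigma$. We write $\delta=\e/(MR)$ for the relative accuracy.

Dvurechensky, Gasnikov and Lagunovskaya \cite{DGL} obtain an $(\e,\sigma)$-solution by averaging the outputs of $\Theta(\ln\sigma^{-1})$ independent workers, or \emph{experts}. Each expert makes $\Theta(\delta^{-2})$ steps of Stochastic Mirror Descent \cite{NJLS}. This answers a question of Nesterov (see \cite{DGL,NV}): the experts match one long run with the same total number of oracle calls, up to a constant. However, they report $\Theta(\ln\sigma^{-1})$ vectors, while the long run reports one. One could hope to remove this overhead, since all the experts work on the same problem. If most of them could find the same approximate solution, each would send a small piece of it, and an error-correcting code would take care of the unlucky ones. Our goal is to show that, in high dimension, no one-round method removes the overhead.

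The closest lower bounds that we know are of two kinds. In the first, the machines hold different functions \cite{TL,AS,AK,GLP}. For example, $K$ machines need $\Omega(Kn\ln\e^{-1})$ bits to minimize a sum of quadratics to small accuracy $\e$ \cite{AK}. In that setting no machine can solve the problem alone. In the second kind, the data are identically distributed, and the error is measured in expectation or at constant confidence \cite{ZDJW,BGM,SSG}. In our regime one expert meets such a requirement with $O(n\ln\delta^{-1})$ bits, so bounds of this kind cannot give more. The bounds of \cite{MT} restrict the precision of individual subgradients, which our experts see exactly. We know of no earlier lower bound in this regime in which $\ln\sigma^{-1}$ multiplies the dimension.

Let each of $K$ experts make $N=t\delta^{-2}$ calls, $t\ge1$, and send one message. Assume that $\sigma\le1/8$ and $K\delta\sqrt t\le c$ for a small absolute constant $c$. Assume also that $n$ is polynomially large in $K$, $N$, $\ln\sigma^{-1}$ and the allowed number of bits per coordinate. We prove (Theorem \ref{Th:main}) that, for any method producing $(\e,\sigma)$-solutions, there is a problem on which, in expectation, at least
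\[
c\left(1+\frac{\ln\sigma^{-1}}{t\ln 2t}\right)
\quad\text{experts each send more than}\quad
n\log_2\frac{c}{K\delta\sqrt t}\quad\text{bits}.
\]
For constant $t$, the number of these messages has the same order as for averaging. For $Kt=\delta^{-o(1)}$, their length agrees with that of a rounded vector, including the leading constant.

Our approach uses three known devices. Chains of affine functions \cite{Nem}, with random directions \cite{WS}, limit how much one expert can explore. A fingerprinting argument \cite{BUV,DSS}, applied to stochastic convex optimization in \cite{Liv}, shows that a good output is correlated with the private noise of some expert. This is related to the irreproducibility of stochastic optimization \cite{Ahn}. Finally, as in the one-round bound of \cite{AS}, the solution depends on a hidden matrix. The new steps are Propositions \ref{Prop:compress} and \ref{Prop:miss}. The first shows that correlation with an expert's noise forces a long message from that same expert, even if all the others know the matrix. The second shows that all the senders of long messages can be misled at once, with probability exponentially small only in their expected number.

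\section{One-round methods and Stochastic Mirror Descent}
In this section we define the class of methods and record the communication cost of averaging.

A \emph{one-round method} has $K$ experts and a center. They share a random seed, which is independent of the oracle and includes all their internal randomness. Each expert makes $N$ adaptive oracle calls and then sends a binary string, possibly empty, to the center. The experts do not see each other's calls or messages. They may use different algorithms, and the length of a message may depend on the observations. The center computes $\hat x\in Q$ from the messages and the seed. All these maps are measurable and otherwise arbitrary.

We speak of an \emph{$(\e,\sigma)$-method} if $\hat x$ is an $(\e,\sigma)$-solution for every problem \eqref{eq:problem} with the given $n,M,R$. The \emph{cost} of a method is the worst-case total length of its messages. Throughout, $\delta,\sigma\in(0,1)$ and $t=N\delta^2$.

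The following is the Euclidean, bounded-subgradient case of the result of \cite{DGL}, with general $t$ and with rounding added. We include the standard proof.

\begin{Prop}[cf.\ \cite{DGL,NJLS}]
\label{Prop:upper}
Let $t\ge16$ and $K=\lceil512\,t^{-1}\ln\sigma^{-1}\rceil$. There is an $(\e,\sigma)$-method in which each message has $\lceil n\log_2(1+4/\delta)\rceil$ bits.
\end{Prop}
\begin{proof}
Each expert runs Euclidean Stochastic Mirror Descent, that is, projected stochastic subgradient descent, from $x^0=0$ with stepsize $R/(M\sqrt N)$. Let $x_*$ be a minimizer. Telescoping $\|x^\nu-x_*\|^2$ gives
\[
\sum_{\nu=0}^{N-1}\ip{\nabla_xf(x^\nu,\xi^\nu)}{x^\nu-x_*}\le MR\sqrt N .
\]
The conditional mean of the $\nu$-th term is at least $f(x^\nu)-f_*$, and the term differs from this mean by at most $4MR$. By convexity and the Azuma--Hoeffding inequality, with probability at least $1-\sigma$ the average $\bar x$ of all $KN$ iterates satisfies
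\[
f(\bar x)-f_*\le\frac{\e}{\sqrt t}+4\e\sqrt{\frac{2\ln\sigma^{-1}}{Kt}}\le\frac\e2 .
\]
Each expert rounds its own average to a $(\delta R/2)$-net of $Q$ with at most $(1+4/\delta)^n$ points, and the center averages the rounded points. Since $f$ is $M$-Lipschitz, this adds at most $\e/2$ to the error.
\end{proof}

\section{A family of hard problems}
This section describes the problems used in the lower bound and the shape of their approximate solutions. Let $H$ be a positive integer; later, $Hn$ will bound the length of a message. We assume that
\begin{equation}
\label{eq:range}
\sigma\le\tfrac18,\qquad t\ge1,\qquad K\delta\sqrt t\le c,\qquad
n\ge W^8,\quad\text{where } W:=KNH\lceil\ln\sigma^{-1}\rceil .
\end{equation}
Here $c\le1/(16C_0)$, with $C_0:=1120\cdot800^2$, is a small absolute constant to be fixed at the end. The constants in $O(\cdot)$ and $\Omega(\cdot)$ in the proofs are absolute and do not depend on $c$. Note that $W\ge N\ge\delta^{-2}\ge c^{-2}$.

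By rescaling we may take $M=R=10$. Put
\begin{gather*}
\mu=8\e=800\delta,\qquad T=\lfloor\mu^{-2}\rfloor,\qquad
\gamma=\mu^3/16,\qquad L=\lceil N\mu^2\rceil,\qquad q=8L,\\
d=\lceil16\ln q\rceil,\qquad k=1+\lfloor\log_2K\rfloor,\qquad
m=W^6,\qquad p=n-m-kd .
\end{gather*}
It follows from \eqref{eq:range} that
\begin{equation}
\label{eq:sizes}
2^k\mu\le\tfrac12,\quad \mu^{-2}\le N,\quad L\le N,\quad
Ld=O(t\ln2t),\quad n-p\le2W^6,\quad m\le p .
\end{equation}
We write $x=(s,y,w)\in\R^{kd}\times\R^m\times\R^p$.

Fix $e_1,\dots,e_q\in\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. Such vectors exist, since a random pair violates the condition with probability at most $e^{-d/8}\le q^{-2}$. The elements of $J=\{1,\dots,q\}^k$ are called \emph{labels}. For $j\in J$, let
\[
g_j=\mu\left(2^{h/2}e_{j_h}\right)_{h=1}^k\in\R^{kd},
\qquad\text{so that }\|g_j\|\le1 .
\]

A problem of the family is specified by a label $\theta\in J$, a matrix $G\in\R^{p\times m}$, and vectors $u_j,v_{j,1},\dots,v_{j,T}\in\R^m$ for $j\in J$. We call the latter \emph{basic vectors} and set $v_{j,T+1}=\mu u_j$.

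The noise $\xi=(\omega,\zeta)$ has two independent parts. The vector $\zeta$ has law ${\rm N}(0,I_m/m)$, and we put $\tilde\zeta=\zeta\,{\bf 1}\{\|\zeta\|\le2\}$. The vector $\omega\in\R^{kd}$ has independent entries, which equal $\pm2^{-h/2}d^{-1/2}$ in block $h$, and it has mean $g_\theta$. Thus the signs in block $h$ have means $\pm2^h\mu$, which is possible by \eqref{eq:sizes}, and $\|\omega\|\le1$. Define
\begin{equation}
\label{eq:hard}
\begin{split}
f(x,\xi)={}&\max_{j\in J,\ 1\le l\le T+1}
\left\{\ip{g_j}{s}-\ip{v_{j,l}}{y}+(T+1-l)\gamma\right\}\\
&+\|w-Gy\|-\ip{\omega}{s}-\ip{\tilde\zeta}{y}.
\end{split}
\end{equation}
The oracle \emph{selects} the lexicographically first maximizing pair $(j,l)$ and returns the corresponding subgradient. For the norm term it uses the subgradient $0$ when $w=Gy$. Note that the answers depend on $\theta$ only through the law of $\omega$.

We call the problem \emph{regular} if the operator norm of $G$ is at most $3$ and the Gram matrix of the basic vectors differs from the identity by at most $\mu^2/32$ in every entry.

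\begin{Prop}
\label{Prop:shape}
For a regular problem, all oracle answers have norm at most $10$, and every $x=(s,y,w)\in Q$ with $f(x)-f_*\le\e$ satisfies
\begin{equation}
\label{eq:good}
\ip{u_\theta}{y}\ge\tfrac14,\qquad \|w-Gy\|\le20\mu .
\end{equation}
\end{Prop}
\begin{proof}
The four terms of \eqref{eq:hard} have subgradients of norm at most $2$, $\sqrt{10}$, $1$ and $2$. This gives the first claim.

Consider the point $x^\circ$ with
\[
s^\circ=\left(2^{-h/2}e_{\theta_h}\right)_{h=1}^k,\qquad
y^\circ=u_\theta+\mu\sum_{l=1}^Tv_{\theta,l},\qquad w^\circ=Gy^\circ .
\]
The coefficients in $y^\circ$ sum to at most $2/\mu$. Hence $\|y^\circ\|^2\le2+1/8$ and $x^\circ\in Q$. For the same reason, the inner product of $y^\circ$ with any basic vector is within $\mu/16$ of the coefficient of that vector in $y^\circ$. Further, $T\gamma\le\mu/16$, and $\ip{g_\theta-g_j}{s^\circ}\ge\mu/2$ for $j\ne\theta$. Therefore
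\[
\ip{g_j-g_\theta}{s^\circ}-\ip{v_{j,l}}{y^\circ}+(T+1-l)\gamma\le
\begin{cases}-7\mu/8,&j=\theta,\\-3\mu/8,&j\ne\theta.\end{cases}
\]
Since $\E\omega=g_\theta$ and $\E\tilde\zeta=0$, we get $f_*\le-3\mu/8$. If $f(x)\le f_*+\e$, then keeping only the pair $(\theta,T+1)$ in the maximum gives
\[
-\mu\ip{u_\theta}{y}+\|w-Gy\|\le f(x)\le-\mu/4 .
\]
This implies \eqref{eq:good}, because $\|u_\theta\|\le2$ and $\|y\|\le10$.
\end{proof}

\section{Parallelization and lower bounds for communication}
We first show that an output satisfying \eqref{eq:good} requires a long message from an expert that has reached the pair $(\theta,T+1)$. We then bound from below the probability that there is no such expert, and derive the main result.

In the next statement, $\alpha$ stands for the message of one expert, $V$ for its private noise, and $\beta$ for all the other messages. The point is that the length of $\beta$ is divided by a free parameter $r$.

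\begin{Prop}
\label{Prop:compress}
Let $U$ and $V$ be independent random elements. Let $G=G(U)\in\R^{p\times m}$ have independent ${\rm N}(0,1/p)$ entries, and let $z=z(V)$ have law ${\rm N}(0,I_m/m)$. Let $\alpha=\alpha(U,V)$ and $\beta=\beta(U)$ take at most $2^{b_1}$ and $2^{b_2}$ values, respectively. Let $y\in\R^m$ and $w\in\R^p$ be functions of $(\alpha,\beta)$, with $\|y\|\le10$. Then, for all $\eta,\rho>0$ and every integer $r\ge1$,
\[
\Prob\left\{\ip{z}{y}\ge\eta,\ \|w-Gy\|\le\rho\right\}
\le\Delta+2^{b_1+b_2/r}\left(\frac{7\rho}{\eta}\right)^p,
\]
where $\Delta=e^{-m/2}+2^{r/2}e^{-m\eta^2/1600}$.
\end{Prop}
\begin{proof}
Denote the event by $F$. Keep $U$, and take independent copies $V_1,\dots,V_r$ of $V$. They produce $z_a,\alpha_a,y_a,w_a$ for $a=1,\dots,r$, all with the same $\beta$. Let $\Pi_a$ be the orthogonal projection onto the span of $y_1,\dots,y_{a-1}$. Let $F_a$ be the event that $F$ holds for copy $a$, $\|z_a\|\le2$, and $\|\Pi_az_a\|\le\eta/20$.

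The vector $z_a$ is independent of $(U,V_1,\dots,V_{a-1})$, which determines $\Pi_a$. The Chernoff bound $\Prob\{\chi^2_\nu>\lambda\}\le2^{\nu/2}e^{-\lambda/4}$ therefore gives
\[
\Prob\{F_a\mid U,V_1,\dots,V_{a-1}\}\ge\Prob\{F\mid U\}-\Delta .
\]
By iteration and Jensen's inequality,
\begin{equation}
\label{eq:copies}
\Prob\{F_1\cap\dots\cap F_r\}\ge\left(\Prob\{F\}-\Delta\right)_+^r .
\end{equation}

On $F_a$ we have $\ip{z_a}{(I-\Pi_a)y_a}\ge\eta/2$, and so $\lambda_a:=\|(I-\Pi_a)y_a\|\ge\eta/4$. Consider any one of the at most $2^{rb_1+b_2}$ values of $(\beta,\alpha_1,\dots,\alpha_r)$ for which all $\lambda_a\ge\eta/4$. It defines deterministic vectors $y_a,w_a$. For these vectors, given $Gy_1,\dots,Gy_{a-1}$, the vector $Gy_a$ is Gaussian with covariance $\lambda_a^2I_p/p$. Its density is at most $(p/(2\pi\lambda_a^2))^{p/2}$, and a ball of radius $\rho$ in $\R^p$ has volume at most $(2\pi e/p)^{p/2}\rho^p$. So the probability that $\|w_a-Gy_a\|\le\rho$ for all $a$ is at most $(4\sqrt e\,\rho/\eta)^{pr}$. A union bound over the values gives
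\[
\Prob\{F_1\cap\dots\cap F_r\}\le2^{rb_1+b_2}(7\rho/\eta)^{pr}.
\]
It remains to compare this with \eqref{eq:copies} and take the $r$-th root.
\end{proof}

Now fix a one-round method whose messages have at most $Hn$ bits each, and assume \eqref{eq:range}. We run it in the following \emph{Gaussian experiment}. The label $\theta$ is uniform on $J$, the basic vectors have law ${\rm N}(0,I_m/m)$, and the entries of $G$ have law ${\rm N}(0,1/p)$, all independently. The oracle uses $\zeta$ in place of $\tilde\zeta$. To keep the method defined, an expert treats any answer of norm greater than $10$ as zero.

Call a probability \emph{negligible} if it is at most $\exp(O(W^2)-\Omega(W^3))$. This property survives a union bound over $\exp(O(W^2))$ events. Note that $\ln(|J|(T+1))=O(W)$.

We use two standard Gaussian bounds \cite{Ver}. First, $\Prob\{\|G\|>3\}\le2e^{-\Omega(p)}$ when $m\le p$. Second, for $0<\lambda\le1$, an entry of the Gram matrix differs from its mean by more than $\lambda$ with probability at most $2e^{-\Omega(m\lambda^2)}$. Also, $\Prob\{\|\zeta\|>2\}\le e^{-m/2}$. Since $m\mu^4\ge W^4$,
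\begin{equation}
\label{eq:regular}
\Prob\{\text{the problem is not regular, or }\zeta\ne\tilde\zeta\text{ in some call}\}
\ \text{ is negligible.}
\end{equation}

Call a message \emph{long} if it has more than
\[
b:=n\log_2\frac{c}{K\delta\sqrt t}\ge0
\]
bits, and \emph{short} otherwise. An expert \emph{opens} the label $j$ when the oracle selects $(j,T+1)$ in one of its calls. If the message of expert $i$ is long, let $\Lambda_i$ be the set of labels that it opens, keeping only the first $L$ if there are more. If the message is short, let $\Lambda_i=\emptyset$.

\begin{Prop}
\label{Prop:long}
In the Gaussian experiment, the probability that the output $(\hat s,\hat y,\hat w)$ satisfies \eqref{eq:good} while $\theta\notin\bigcup_i\Lambda_i$ is negligible.
\end{Prop}
\begin{proof}
Fix the seed and $\theta$. A \emph{script} assigns a pair $(j,l)$ to each of the $KN$ calls. In the corresponding \emph{scripted run}, the oracle uses the assigned pairs whether or not they attain the maximum. The actual run coincides with the scripted run for the script that it generates. There are $(|J|(T+1))^{KN}=\exp(O(W^2))$ scripts. Hence an event that is negligible for every fixed script is also negligible for the actual run.

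Fix a script. Let $N_i$ be the number of calls of expert $i$ with the assigned pair $(\theta,T+1)$, and let $Z_i$ be the sum of the vectors $\zeta$ in these calls. Put $\eta=1/(8K\mu\sqrt N)$. We show that each of the following three events is negligible.

\smallskip
a) \emph{In some call $(s,y,w)$ of some expert, $|\ip{v_{j,l}}{y}|\ge\gamma/2$ for a pair $(j,l)$ that is not assigned to any earlier call of this expert.}

Such a vector $v_{j,l}$ is independent of $y$. For one call and one pair, the probability is thus at most $2e^{-m\gamma^2/800}$, and $m\gamma^2\ge W^3/256$. A union bound over calls and pairs finishes this case.

\smallskip
b) \emph{$\ip{u_\theta-\mu\sum_iZ_i}{\hat y}\ge1/8$.}

The scripted run depends on $u_\theta$, and on the vectors $\zeta$ that make up the $Z_i$, only through the sums $\mu u_\theta+\zeta$. The vector $u_\theta-\mu\sum_iZ_i$ is jointly Gaussian with these sums, and its covariance with each of them is $(\mu-\mu)I_m/m=0$. It is therefore independent of $\hat y$. Its own covariance is $(1+\mu^2\sum_iN_i)I_m/m\preceq2WI_m/m$. So the probability is at most $e^{-\Omega(m/W)}$.

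\smallskip
c) \emph{For some $i$ with $N_i\ge1$, the message of expert $i$ is short, $\ip{Z_i/\sqrt{N_i}}{\hat y}\ge\eta$, and $\|\hat w-G\hat y\|\le20\mu$.}

Fix $i$ and apply Proposition \ref{Prop:compress}. Let $V$ be the noise in the calls of expert $i$, let $U$ be all the remaining randomness, and let $z=Z_i/\sqrt{N_i}$. Let $\alpha$ be the message of expert $i$ if it is short, and the empty string otherwise. Let $\beta$ be the list of the other messages, and let $y,w$ be the components of the center's output on $(\alpha,\beta)$. We can take $b_1=b+1$, $b_2=2KHn$, $r=2KH$ and $\rho=20\mu$.

Since $r\le2W$ and $\eta\ge1/(8W)$, the term $\Delta$ is negligible. Next, $\kappa:=7\rho/\eta=C_0K\delta\sqrt t$ lies in $[\delta,1/16]$, and $b\le n\log_2\kappa^{-1}-4n$ because $c\le1/(16C_0)$. The binary logarithm of the second term of the bound is
\[
b+1+n-p\log_2\kappa^{-1}\le(n-p)\log_2\kappa^{-1}-3n+1\le2W^7-3n+1\le-n .
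\]
So this term is negligible as well.

\smallskip
Suppose now that none of a), b), c) occurs in the actual run. When a pair $(j,l)$ is selected for an expert for the first time, all pairs $(j,l')$ with $l'<l$ have already been selected for that expert. Otherwise, since a) fails, the affine function with index $(j,l')$ would be strictly larger than the selected one. Opening a label thus takes at least $T+1$ calls in which that label is selected. So each expert opens at most $N/(T+1)\le L$ labels.

If \eqref{eq:good} holds, then $\mu\sum_i\ip{Z_i}{\hat y}\ge1/8$, since b) fails. Hence some $i$ has $N_i\ge1$ and $\ip{Z_i/\sqrt{N_i}}{\hat y}\ge\eta$. This expert has opened $\theta$, and its message is long, since c) fails. Therefore $\theta\in\Lambda_i$.
\end{proof}

We next estimate the probability that all the sets $\Lambda_i$ miss $\theta$. Hiding the whole label from each expert would be too expensive. The unequal scales of the blocks of $\omega$ let us hide only as many symbols as are needed for each expert.

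\begin{Prop}
\label{Prop:miss}
Let $D$ be the expected number of long messages in the Gaussian experiment. Then
\[
\Prob\Big\{\theta\notin\bigcup_i\Lambda_i\Big\}\ge
\max\left\{1-D,\ \tfrac12e^{-600LdD}\right\}.
\]
\end{Prop}
\begin{proof}
Let $D_i$ be the probability that message $i$ is long, so that $D=\sum_iD_i$. The first bound holds because $\Lambda_i$ is empty for a short message.

For the second, let $S$ consist of the seed, the basic vectors and $G$. Given $S$ and $\theta$, the runs of the experts are independent. For $j',j\in J$, put
\[
\pi_i(j',j)=\Prob\{j\in\Lambda_i\mid S,\ \theta=j'\}.
\]
Let $A_i=A_i(S,\theta)$ be the least $A\in\{0,\dots,k\}$ such that $\pi_i(j',\theta)\le1/2$ for some label $j'$ that agrees with $\theta$ in all positions $h>A$. Put $A_i=\infty$ if there is no such $A$. We claim that
\begin{equation}
\label{eq:tail}
\Prob\{A_i>A\}\le2D_i\,8^{-A},\qquad A=0,\dots,k .
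\end{equation}
Indeed, obtain $\theta'$ from $\theta$ by resampling its first $A$ symbols uniformly. If $A_i>A$, then $\pi_i(\theta',\theta)>1/2$, so $\Prob\{A_i>A\}\le2\,\E\pi_i(\theta',\theta)$. For $A=0$, the expectation is at most $D_i$. For $A\ge1$, the label $\theta'$ is uniform and independent of $S$, and, given $(S,\theta')$, the label $\theta$ is uniform on a set of size $q^A$. Since $\E\sum_j\pi_i(\theta',j)=\E|\Lambda_i|\le LD_i$, the expectation is at most $LD_iq^{-A}\le D_i8^{-A}$. This proves \eqref{eq:tail}. As $K\le2^k-1$, it follows that
\begin{equation}
\label{eq:finite}
\Prob\{A_i=\infty\text{ for some }i\}\le2K8^{-k}\le\tfrac14 .
\end{equation}

Put $X_i=-\ln(1-\pi_i(\theta,\theta))$. If $A_i=0$, then $X_i\le2\pi_i(\theta,\theta)$. Suppose that $A_i=A\in\{1,\dots,k\}$, and let $j'$ be as in the definition of $A_i$. With $S$ fixed, compare the laws of the noise of expert $i$ under the labels $j'$ and $\theta$. The Kullback--Leibler divergence between two signs with means $\lambda$ and $-\lambda$, where $|\lambda|\le1/2$, is $\lambda\ln\frac{1+\lambda}{1-\lambda}\le3\lambda^2$. So the divergence between the two laws is at most
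\[
3N\mu^2d\sum_{h=1}^A4^h\le4Ld\,4^A .
\]
The event that $\Lambda_i$ misses the fixed label $\theta$ has probability at least $1/2$ under $j'$, and probability $e^{-X_i}$ under $\theta$. By the data processing inequality, the divergence is at least $X_i/2-\ln2$. Hence $X_i\le9Ld\,4^A$. Together with \eqref{eq:tail}, this gives
\[
\E\left[X_i{\bf 1}\{A_i<\infty\}\right]\le
2D_i+\sum_{A\ge1}9Ld\,4^A\cdot2D_i8^{1-A}\le146\,LdD_i .
\]
By Markov's inequality and \eqref{eq:finite}, we have $\sum_iX_i\le600LdD$ with probability at least $1/2$. Finally, by independence,
$\Prob\{\theta\notin\bigcup_i\Lambda_i\mid S,\theta\}=\exp(-\sum_iX_i)$.
\end{proof}

\begin{Th}
\label{Th:main}
There is an absolute constant $c>0$ with the following property. Let $K,N,H$ be positive integers, $\delta=\e/(MR)$ and $t=N\delta^2$. Assume that
\[
0<\sigma\le\tfrac18,\qquad t\ge1,\qquad K\delta\sqrt t\le c,\qquad
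n\ge\left(KNH\lceil\ln\sigma^{-1}\rceil\right)^8 .
\]
Consider any one-round $(\e,\sigma)$-method with $K$ experts, $N$ oracle calls per expert, and at most $Hn$ bits per message. Then there is a problem \eqref{eq:problem} on which the expected number of messages longer than $n\log_2\frac{c}{K\delta\sqrt t}$ bits is at least
\[
c\left(1+\frac{\ln\sigma^{-1}}{t\ln2t}\right).
\]
\end{Th}
\begin{proof}
Since $W\ge c^{-2}$, we can choose $c$ so small that the negligible probabilities in \eqref{eq:regular} and Proposition \ref{Prop:long} sum to at most $e^{-W}\le\min\{\sigma,1/(4K)\}$.

Couple the Gaussian experiment with the true run on the same random problem \eqref{eq:hard}, using the same seed and noise. Outside the event in \eqref{eq:regular}, the problem is regular and the two runs coincide. On each regular problem, by Proposition \ref{Prop:shape}, the output of the true run violates \eqref{eq:good} with probability at most $\sigma$. So Proposition \ref{Prop:long} gives $\Prob\{\theta\notin\bigcup_i\Lambda_i\}\le2\sigma$. By Proposition \ref{Prop:miss} and $\sigma\le1/8$,
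\[
D\ge\frac34,\qquad D\ge\frac{\ln(1/(4\sigma))}{600Ld}\ge\frac{\ln\sigma^{-1}}{1800Ld}.
\]
The event in \eqref{eq:regular} contributes at most $1/4$ to $D$. Hence, for some regular problem, the expected number of long messages in the true run is at least $D-1/4\ge2D/3$. Since $Ld=O(t\ln2t)$ with a constant independent of $c$, the claim follows for small enough $c$.
\end{proof}

\begin{Cor}
\label{Cor:cost}
Let $\sigma\le1/8$, $t\ge16$, $512\,t^{-1}\ln\sigma^{-1}\le K\le c/\sqrt{t\delta}$ and $n\ge(KN)^{24}$. Let $B_*$ be the least cost of a one-round $(\e,\sigma)$-method with $K$ experts and $N$ calls per expert. Then, with absolute constants $c_1,C_1>0$,
\[
c_1\left(1+\frac{\ln\sigma^{-1}}{t\ln2t}\right)\le
\frac{B_*}{n\ln\delta^{-1}}\le
C_1\left(1+\frac{\ln\sigma^{-1}}{t}\right).
\]
In particular, $B_*=\Theta(n\ln\delta^{-1}\ln\sigma^{-1})$ for bounded $t$. Moreover, the least possible worst-case length $b_*$ of the longest message satisfies
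\[
n\log_2\frac{c}{K\delta\sqrt t}<b_*\le\lceil n\log_2(1+4/\delta)\rceil .
\]
\end{Cor}
\begin{proof}
The upper bounds follow from Proposition \ref{Prop:upper}, with the surplus experts sending empty strings. Both $B_*$ and $b_*$ are then at most $KNn$, so it suffices to consider methods with $H=KN$. Since $\lceil\ln\sigma^{-1}\rceil\le KN$, we have $W\le(KN)^3$, and Theorem \ref{Th:main} applies. It gives the lower bound on $b_*$ directly. It also gives the lower bound on $B_*$, because $c/(K\delta\sqrt t)\ge\delta^{-1/2}$.
\end{proof}

This gives a counterpart, for communication, of the answer to Nesterov's question in \cite{DGL}. The experts match the one long thinker in total thinking time. In the range of Corollary \ref{Cor:cost} with bounded $t$, they must however transmit $\Theta(\ln\sigma^{-1})$ times as many bits, and averaging rounded outputs is optimal up to a constant factor. Our proof is limited to one round, to a subgradient oracle and to high dimension, and we have not optimized the exponents in the dimension requirement. We do not know whether the factor $\ln2t$ between the two bounds can be removed for growing $t$.

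\end{document}
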